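# On the Ambient Dimension Required by Affine Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sparse subspace clustering (ASSC) is known to be subspace-preserving on affinely independent subspaces. For $n$ subspaces of dimension $d$, this assumption uses $n(d+1)-1$ ambient dimensions. We ask how many of them can be saved by choosing the arrangement as favorably as possible, with full knowledge of the data. We consider noiseless clusters in which every point is an affine combination of the others with coefficients of $\ell_1$ norm at most $2$. We construct such clusters for which every arrangement in fewer than $nd-O(n^2\sqrt d)$ dimensions forces a wrong connection. Hence the dimension used by affine independence is asymptotically optimal in the worst case when $n=o(\sqrt d)$. The same lower bound holds for all sufficiently dense samples of certain smooth convex bodies. Conversely, any $n$ clusters in our class have an arrangement in $O(d^{3/2}+d\log^3 n)$ dimensions on which ASSC is subspace-preserving. The worst-case dimension is therefore $\Theta(d\min\{n,\sqrt d\})$ whenever $\log n\le d^{1/6}$.

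## I. Introduction

Data sets in computer vision and signal processing often consist of several groups, each lying near a low-dimensional subspace [1]. When the subspaces are affine, as in motion segmentation, a standard way to find the groups is *affine sparse subspace clustering* (ASSC) [2], [3]. For every column $x_j$ of a data matrix $X$ with $D$ rows, it solves

$$
\min_{c_j}\ \|c_j\|_1\quad\text{s.t.}\quad x_j=Xc_j,\quad c_{jj}=0,\quad \mathbf 1^\top c_j=1. \tag{1}
$$

A solution is *subspace-preserving* if it uses only points from the group of $x_j$. The coefficients then serve as graph weights for spectral clustering.

**Affine Independence and Extreme Points.** Li, You and Vidal [4] proved that all solutions of (1) are subspace-preserving when the subspaces are *affinely independent* and each is spanned by its samples even after one is deleted. For $n$ subspaces of dimension $d$, affine independence means that their union has an affine hull of dimension $n(d+1)-1$. You et al. [5] extended this guarantee to other regularizers and to random subspaces in high ambient dimension.

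The analysis in [4] also gives a much weaker condition for points that are not extreme in the convex hull of their own cluster. That condition can be met in dimension $d+2$ for every $n$. The extreme points thus decide how far affine independence can be relaxed.

**Choosing the Best Arrangement.** Exhibiting one bad arrangement would say little, since a weaker sufficient condition could simply exclude it. To limit all sufficient conditions at once, we fix the clusters and optimize over their arrangement. The coefficients in (1) are invariant under injective affine maps, so we allow each cluster to be moved, stretched and sheared separately.

**Problem 1 (Best placement).** *Given finite sets $\mathcal Y_1,\dots,\mathcal Y_n\subset\mathbb R^d$, find the least $D$ for which there are injective affine maps $\varphi_k:\mathbb R^d\to\mathbb R^D$ such that all optimal solutions of (1), on the clusters $\varphi_k(\mathcal Y_k)$, are subspace-preserving.*

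We write $D^*(n,d)$ for the worst case of this dimension over *well-sampled* clusters. These are the clusters in which each point is an affine combination of the others with $\ell_1$ norm at most $2$. The condition excludes isolated outliers, and it holds for all sufficiently dense samples of a convex body.

**Paper Contributions.** We prove the following results for $n\ge2$ and noiseless data.

- *A lower bound for every arrangement.* We show that $D^*(n,d)\ge nd-Cn^2\sqrt d$. For $n=o(\sqrt d)$, no sufficient condition can therefore save a fixed fraction of the dimensions used in [4] on all well-sampled clusters. For fixed $n$ and a fixed fraction, clusters of size polynomial in $d$ already show this.

- *Failure under dense sampling.* The same bound holds for all sufficiently dense samples from $n$ suitable smooth convex bodies.

- *A matching construction.* We show that $D^*(n,d)\le C(d^{3/2}+d\log^3n)$. This determines $D^*(n,d)$ up to an absolute constant when $\log n\le d^{1/6}$. In that range it grows linearly in $n$ until $n\approx\sqrt d$, and then stays of order $d^{3/2}$.

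- *Common spaces for several norms.* The same bounds hold for the least dimension that always suffices for a normed space containing $n$ given $d$-dimensional normed spaces isometrically.

**Paper Outline.** Section II sets up notation and duality. Section III reviews earlier guarantees and proves the upper bounds. Section IV proves the lower bounds. Section V gives two examples, and Section VI concludes. Four technical lemmas are proved in the Appendix.

## II. Preliminary on Clouds and Placements

Throughout, $n\ge2$, logarithms are natural, and $B$ is the Euclidean unit ball. The letters $c,C$ denote positive absolute constants, which may differ between statements. We write $[n]=\{1,\dots,n\}$ and $\tilde y=(y,1)$.

A *cloud* is a finite set $\mathcal Y\subset\mathbb R^d$ that affinely spans $\mathbb R^d$. It defines a norm on $\mathbb R^{d+1}$ by

$$
\|z\|_{\mathcal Y}=\min\Big\{\|a\|_1:\ \sum_{y\in\mathcal Y}a_y\tilde y=z\Big\}.
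$$

The *cost* $\kappa(y)$ of $y\in\mathcal Y$ is the optimal value of (1) when $\mathcal Y$ is the entire data set.

**Definition 1 (Well-sampled cloud).** A cloud is well sampled if all its points have cost at most $2$.

In a well-sampled cloud, substituting for $\tilde y$ its optimal representation gives

$$
\|z\|_{\mathcal Y}\le\|z\|_{\mathcal Y\setminus\{y\}}\le2\|z\|_{\mathcal Y}. \tag{2}
$$

**Definition 2 (Placement).** A placement of clouds $\mathcal Y_1,\dots,\mathcal Y_n$ in $\mathbb R^D$ is a family of injective affine maps $\varphi_k(y)=A_ky+b_k$. Its data matrix has a column $\varphi_k(y)$, belonging to group $k$, for each $y\in\mathcal Y_k$. The placement is *successful* if every optimal solution of (1), for every column, is subspace-preserving.

Thus $D^*(n,d)$ is the least $D$ such that any $n$ well-sampled clouds in $\mathbb R^d$ have a successful placement in $\mathbb R^D$. The *dependency space* of a placement is

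$$
\mathcal N=\Big\{z=(z_1,\dots,z_n)\in(\mathbb R^d)^n:\ \sum_kA_kz_k=0\Big\},\qquad \dim\mathcal N\ge nd-D. \tag{3}
$$

The dual of (1) maximizes $F(x_j)$ over affine functions $F$ with $|F(x_i)|\le1$ for all $i\ne j$. A *certificate* for $y\in\mathcal Y$ is a dual optimum within its own cloud, that is, an affine function $f$ with $|f|\le1$ on $\mathcal Y\setminus\{y\}$ and $f(y)=\kappa(y)$.

**Lemma II.1.** *Suppose that (1) has a subspace-preserving optimal solution for $\varphi_\ell(y)$. Then there are affine functions $f_k$ on $\mathbb R^d$, with gradients $w_k$, such that $f_\ell$ is a certificate for $y$, $|f_k|\le1$ on $\mathcal Y_k$ for $k\neq\ell$, and*

$$
\sum_k\langle w_k,z_k\rangle=0\quad\text{for all }z\in\mathcal N. \tag{4}
$$

*Proof.* Since $\varphi_\ell$ is injective, the optimal value of (1) is $\kappa(y)$. Take a dual optimum $F$ and put $f_k=F\circ\varphi_k$. The first two claims follow from strong duality and dual feasibility. The last holds because $w_k=A_k^\top\nabla F$. ∎

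## III. Upper Bounds Based on Homogeneous Coordinates

In this section we use placements of the form $\varphi_k(y)=T_k\tilde y$, where $T_k:\mathbb R^{d+1}\to\mathbb R^D$ is linear.

### A. Review of Existing Guarantees

A well-sampled cloud still spans $\mathbb R^d$ after one point is deleted. Placing the clouds on affinely independent subspaces and applying [4, Theorem IV.1] gives

$$
D^*(n,d)\le n(d+1)-1. \tag{5}
$$

For dependent linear subspaces, Soltanolkotabi and Candès [6] obtained guarantees from incoherence and from random orientations. Other guarantees use null space conditions [3], [7]. We need the following version of the latter.

**Lemma III.1.** *Let the clouds be well sampled and let $\lambda<1$. Suppose that $\sum_kT_kz_k=0$ implies*

$$
\|z_\ell\|_{\mathcal Y_\ell\setminus\{y\}}\le\lambda\sum_{k\ne\ell}\|z_k\|_{\mathcal Y_k}\quad\text{for all }\ell\text{ and all }y\in\mathcal Y_\ell. \tag{6}
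$$

*Then $\varphi_k(y)=T_k\tilde y$ is a successful placement.*

*Proof.* Taking $z_k=0$ for $k\neq\ell$ shows that $T_\ell$ is injective. Let $a$ be feasible for $\varphi_\ell(y)$, with block $a^{(k)}$ on group $k$. Put $z_k=\sum_{y'}a^{(k)}_{y'}\tilde y'$ for $k\ne\ell$, and put $z_\ell=\sum_{y'}a^{(\ell)}_{y'}\tilde y'-\tilde y$. Then $\sum_kT_kz_k=0$.

By (6), $z_\ell$ has a representation $b$ on $\mathcal Y_\ell\setminus\{y\}$ with $\|b\|_1\le\lambda\sum_{k\ne\ell}\|a^{(k)}\|_1$. The vector $a^{(\ell)}-b$ represents $\tilde y$, so it is feasible, including for the affine constraint. It is strictly cheaper than $a$ unless $a^{(k)}=0$ for all $k\ne\ell$. ∎

Condition (6) is closely related to embedding several normed spaces in a common one. The closest work we know is by Szarek and Tomczak-Jaegermann [8]. Their Gaussian quotients of $\ell_1$-sums contain polynomially many prescribed $d$-dimensional spaces in dimension $O(d^2)$, and have additional saturation properties. We keep the quotient viewpoint and use a sparse map.

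### B. A Placement in Dimension $O(d^{3/2}+d\log^3 n)$

The first step gives all clouds comparable coordinates. It follows from John's theorem and spectral sparsification, a combination also used in [9].

**Lemma III.2.** *For every norm $\|\cdot\|$ on $\mathbb R^{d'}$ there is a linear map $\Lambda:\mathbb R^{d'}\to\mathbb R^{4d'}$ such that $\frac13\|\Lambda z\|_\infty\le\|z\|\le\|\Lambda z\|_2$ for all $z$.*

The second step controls the Euclidean norm of one block by the maximum norms of the others.

**Lemma III.3.** *For all $m\ge1$ and $n\ge2$ there are linear maps $\Phi_1,\dots,\Phi_n:\mathbb R^m\to\mathbb R^D$, with $D\le C(m^{3/2}+m\log^3n)$, such that $\sum_k\Phi_kv_k=0$ implies*

$$
\|v_\ell\|_2\le\frac1{10}\sum_{k\ne\ell}\|v_k\|_\infty\quad\text{for every }\ell.
$$

For each coordinate, the construction hashes the $n$ blocks twice into $O(\sqrt m)$ buckets. A coordinate can be large only if both of its buckets are heavy. This use of independent hashes comes from the count-min sketch [10]. Malykhin and Ryutin [11] use related partitions of coordinates to bound widths in mixed norms.

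**Theorem III.1 (Placement of well-sampled clouds).** *Any $n$ well-sampled clouds in $\mathbb R^d$, of any sizes, have a successful placement with $D\le C(d^{3/2}+d\log^3n)$.*

*Proof.* Let $m=4(d+1)$. Take $\Lambda_k$ from Lemma III.2 for the norm $\|\cdot\|_{\mathcal Y_k}$, and set $T_k=\Phi_k\Lambda_k$. If $\sum_kT_kz_k=0$, then (2) and the two lemmas give

$$
\|z_\ell\|_{\mathcal Y_\ell\setminus\{y\}}\le2\|\Lambda_\ell z_\ell\|_2\le\frac15\sum_{k\ne\ell}\|\Lambda_kz_k\|_\infty\le\frac35\sum_{k\ne\ell}\|z_k\|_{\mathcal Y_k}.
$$

Lemma III.1 applies. ∎

If each cloud also has a point interior to its convex hull, the subspace-dense solutions of [4] give an optimal affinity graph whose components are exactly the clusters.

### C. Clouds with Few Points

For small clouds, the random-orientation argument of [6] gives a better bound. We record it because it shows how large a hard example must be.

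**Theorem III.2 (Placement of small clouds).** *Any $n$ well-sampled clouds in $\mathbb R^d$, with at most $N$ points each, have a successful placement with $D\le Cd\log(nN)$.*

*Proof.* Keep $m$ and $\Lambda_k$ as above. Set $T_k=O_k\Lambda_k$, where the $O_k:\mathbb R^m\to\mathbb R^D$ are independent uniformly random isometries.

Fix a certificate $f$ for each $y\in\mathcal Y_\ell$. Since $|f|\le2$ on $\mathcal Y_\ell$, the associated linear functional on $\mathbb R^{d+1}$ is bounded by $2\|z\|_{\mathcal Y_\ell}\le2\|\Lambda_\ell z\|_2$. Hence $f(y')=\langle w,\Lambda_\ell\tilde y'\rangle$ for some $w$ with $\|w\|_2\le2$. The function $F=\langle O_\ell w,\cdot\rangle$ satisfies $F\circ\varphi_\ell=f$.

Every data point has Euclidean norm at most $3\sqrt m$. By the spherical cap bound, a point $x$ of another group has $|F(x)|\ge1$ with probability at most $2e^{-D/(72m)}$. There are at most $(nN)^2$ pairs to consider. For $D=\lceil Cd\log(nN)\rceil$, some outcome therefore gives $|F(x)|<1$ for all pairs. Each $F$ is then dual optimal, and complementary slackness excludes the other groups from every optimal solution. ∎

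## IV. Lower Bounds Based on Extreme Points

We now construct clouds that defeat every placement in low dimension. By Lemma II.1, it suffices to find a dependency on which one certificate is large while all functions bounded on the other clouds are small.

### A. Analysis of the Dependency Space

The following lemma is the core of the paper. Its vectors are chosen once and work for all dependency spaces, including those tailored to the vectors.

**Lemma IV.1 (Incompatible norms).** *There is an absolute constant $C_0$ with the following property. Let $2\le n\le\sqrt d/C_0$ and $M=d^4$. There are unit vectors $u_i^{(k)}\in\mathbb R^d$, for $i\in[M]$ and $k\in[n]$, such that:*

*a) For each $k$ the vectors span $\mathbb R^d$, and $|\langle u_i^{(k)},u_{i'}^{(k)}\rangle|\le\frac12$ for $i\ne i'$.*

*b) Put $\|v\|_{(k)}=\max_i|\langle u_i^{(k)},v\rangle|$. Every linear subspace $\mathcal N\subset(\mathbb R^d)^n$ with $\dim\mathcal N\ge C_0n^2\sqrt d$ contains a vector $z$ such that, for some $\ell$ and $i$,*

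$$
\langle u_i^{(\ell)},z_\ell\rangle=1,\qquad\sum_{k\ne\ell}\|z_k\|_{(k)}\le\frac1{10},\qquad\|z\|_2^2\le\frac{36\,nd}{\dim\mathcal N}. \tag{7}
$$

The proof follows Gluskin's scheme of random bodies and a net over operators [12]. We put a Gaussian vector in block $\ell$ and project it onto $\mathcal N$. The result correlates strongly with that vector and weakly with the vectors defining the other norms. This alone would lose a factor $\sqrt{\log d}$. We remove the loss by first moving the Gaussian vector to the nearest point of an intersection of slabs, an idea from Rothvoss's work on discrepancy [13].

For the rest of this section, $P_k$ denotes the unit ball of $\|\cdot\|_{(k)}$. Note that $B\subset P_k$.

### B. Failure of ASSC on Finite Clouds

To keep the clouds small, we fill only the central part of each $P_k$.

**Lemma IV.2.** *For every $s\ge1$ there is a set $\mathcal W_k\subset P_k$ of at most $d^{Cs}$ points whose convex hull contains $\frac12(P_k\cap\sqrt sB)$.*

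**Theorem IV.1 (Lower bound for every placement).** *There is an absolute constant $C$ such that the following holds whenever $Cn\le s\le\sqrt d$ and $0<\varepsilon\le1$. There are $n$ clouds in $\mathbb R^d$, each with at most $d^{Cs}$ points, an interior point, and all costs at most $1+\varepsilon$, such that in every placement with*

$$
D<nd\Big(1-\frac{Cn}{s}\Big), \tag{8}
$$

*some extreme point of a cloud has no subspace-preserving optimal solution.*

*Proof.* Take $C\ge\max\{C_0,400\}$, also large enough for the size bound. Let $\mathcal Z_k$ consist of $\mathcal W_k$ together with the points

$$
\pm u_i^{(k)}\quad\text{and}\quad u_i^{(k)}\pm\tfrac12e,
$$

where $i\in[M]$ and $e$ runs through an orthonormal basis of $(u_i^{(k)})^\perp$. By Lemma IV.1 a), $\mathcal Z_k\subset P_k$. With $\lambda=(1+\varepsilon/2)^{-1}$, define

$$
\mathcal Y_k=\mathcal Z_k\ \cup\ \lambda\mathcal Z_k\ \cup\ \{0\}\ \cup\ \{(1+\varepsilon)u_i^{(k)}:i\in[M]\}.
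$$

*Costs.* The origin is an interior point and has cost $1$. For nonzero $v\in\mathcal Z_k$, the point $\lambda v$ is a convex combination of $v$ and $0$. Writing $u=u_i^{(k)}$, the remaining points have the affine representations

$$
v=(1+\tfrac\varepsilon2)\lambda v-\tfrac\varepsilon2\cdot0,\qquad(1+\varepsilon)u=(1+\tfrac\varepsilon2)u-\tfrac\varepsilon2(-u). \tag{9}
$$

Both have $\ell_1$ norm $1+\varepsilon$.

*Certificates.* Every point of $\mathcal Y_k$ other than $(1+\varepsilon)u$ satisfies $|\langle u,\cdot\rangle|\le1$. So $(1+\varepsilon)u$ is extreme and has cost exactly $1+\varepsilon$. By (9), any certificate $f$ for it has $f(u)=1$ and $f(-u)=-1$. The inequalities $f(u\pm e/2)\le1$ then force $\nabla f$ to be orthogonal to every $e$. Hence $f=\langle u,\cdot\rangle$.

*Contradiction.* Consider a placement satisfying (8). By (3),

$$
\dim\mathcal N>Cn^2d/s\ge C_0n^2\sqrt d.
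$$

Take $z,\ell,i$ as in (7). Then

$$
\sum_k\|z_k\|_2\le\sqrt n\,\|z\|_2\le6\sqrt{s/C}\le\tfrac3{10}\sqrt s.
$$

Suppose that the image of $(1+\varepsilon)u_i^{(\ell)}$ has a subspace-preserving optimal solution, and take $f_k,w_k$ from Lemma II.1. We have shown that $w_\ell=u_i^{(\ell)}$. For $k\ne\ell$, we have $|f_k|\le1$ on the symmetric set $\frac12(P_k\cap\sqrt sB)$, so $|\langle w_k,\cdot\rangle|\le1$ there as well. By scaling,

$$
|\langle w_k,z_k\rangle|\le2\max\big\{\|z_k\|_{(k)},\ \|z_k\|_2/\sqrt s\big\}.
$$

Now (4) gives $1\le2(\frac1{10}+\frac3{10})$, which is false. ∎

For fixed $n$ and $0<\eta<1$, the choice $s=Cn/\eta$ shows that clouds of polynomial size force $D\ge(1-\eta)nd$ once $d$ is large. More generally, when $2Cn\le\sqrt d$, clouds of size $d^{O(n)}$ force $D\ge nd/2$. By Theorem III.2, any well-sampled example that does so needs a cloud with at least $e^{cn}/n$ points. Exponential growth in $n$ is therefore unavoidable.

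### C. Failure of ASSC on Dense Samples

The extreme points above were planted to have prescribed certificates. On a smooth body, such points appear in every dense sample. We call a convex body *smooth* if each boundary point has a unique supporting hyperplane. A set $\mathcal Y\subset Q$ is *$\delta$-dense* if every point of $Q$ is within distance $\delta$ of $\mathcal Y$.

**Theorem IV.2 (Lower bound for dense samples).** *Let $2\le n\le\sqrt d/C_0$. There are smooth, centrally symmetric convex bodies $Q_1,\dots,Q_n\subset\mathbb R^d$ and a number $\delta>0$ with the following property. For all finite $\delta$-dense sets $\mathcal Y_k\subset Q_k$, and every placement with $D\le nd-C_0n^2\sqrt d$, some extreme point of a cloud has no subspace-preserving optimal solution.*

*Proof.* Put $Q_k=\frac12(P_k+B)$. Then $B\subset Q_k$ and $\frac12P_k\subset Q_k\subset P_k$. Each boundary point lies on a ball of radius $\frac12$ inside $Q_k$, so $Q_k$ is smooth. Each function $\langle u_i^{(k)},\cdot\rangle$ has range exactly $[-1,1]$ on $Q_k$.

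For small $\delta$, a $\delta$-dense set remains $4\delta$-dense after a point $y$ is deleted. Indeed, if $q\in Q_k$ is within $\delta$ of $y$, take a point of $Q_k$ at distance $3\delta$ from $q$ and use its nearest sample. Comparing support functions gives

$$
\operatorname{conv}(\mathcal Y_k\setminus\{y\})\supset(1-4\delta)Q_k\supset\tfrac14P_k. \tag{10}
$$

In particular, certificates exist and are uniformly bounded on $Q_k$.

Fix $k$ and $u=u_i^{(k)}$. Let $y$ be an extreme point of $\operatorname{conv}\mathcal Y_k$ that maximizes $\langle u,\cdot\rangle$. We claim that, for all sufficiently small $\delta$, every certificate $f$ for $y$ satisfies

$$
\|\nabla f-u\|_2\le\frac1{12\sqrt d}. \tag{11}
$$

We have $f(y)\ge1$. Since $y$ is extreme, its optimal representation has a negative coefficient, so $f=-1$ at some sample by complementary slackness.

If the claim fails, take counterexamples with $\delta\to0$, and pass to a subsequence along which $y\to y_*$ and $f\to f_*$. By (10), $|f_*|\le1$ on $Q_k$. Moreover, $f_*(y_*)=1$ and $\min_{Q_k}f_*=-1$. The point $y_*$ also maximizes $\langle u,\cdot\rangle$ on $Q_k$. Smoothness makes $\nabla f_*$ a positive multiple of $u$, and comparing ranges gives $\nabla f_*=u$. This contradiction proves the claim.

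Choose $\delta$ so that (10) and (11) hold for all $k$ and $i$. Given a placement, take $z,\ell,i$ as in (7), so that $\|z\|_2\le6\sqrt d$. Suppose that the extreme point associated with $u_i^{(\ell)}$ has a subspace-preserving optimal solution, and apply Lemma II.1. By (11), $\langle w_\ell,z_\ell\rangle\ge\frac12$. By (10),

$$
\sum_{k\ne\ell}|\langle w_k,z_k\rangle|\le4\sum_{k\ne\ell}\|z_k\|_{(k)}\le\tfrac25.
$$

This contradicts (4). ∎

Independent samples from any distribution with support $Q_k$ are almost surely $\delta$-dense once there are enough of them. The theorem then applies even if the placement is chosen after the samples are seen.

### D. The Optimal Ambient Dimension

We can now answer Problem 1 in the worst case.

**Corollary IV.1 (Optimal dimension).** *For all $n\ge2$ and $d\ge1$,*

$$
nd-Cn^2\sqrt d\ \le\ D^*(n,d)\ \le\ n(d+1)-1, \tag{12}
$$

$$
c\,d\min\{n,\sqrt d\}\ \le\ D^*(n,d)\ \le\ C(d^{3/2}+d\log^3n). \tag{13}
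$$

*In particular, $D^*(n,d)=(1+o(1))nd$ when $n=o(\sqrt d)$, and $D^*(n,d)=\Theta(d\min\{n,\sqrt d\})$ when $\log n\le d^{1/6}$.*

*Proof.* The upper bounds are (5) and Theorem III.1. The lower bound in (12) is Theorem IV.1 with $s=\sqrt d$, and it is trivial if $Cn>\sqrt d$.

Deleting clouds from a successful placement leaves it successful, so $D^*$ is nondecreasing in $n$. Let $n'=\min\{n,\lfloor\sqrt d/(2C)\rfloor\}$. If $n'\ge2$, then (12) gives $D^*(n,d)\ge n'd/2$. Otherwise $\sqrt d<4C$, and the bound $D^*(n,d)\ge d$ suffices. ∎

The same lemmas settle the corresponding question for normed spaces.

**Corollary IV.2 (A common space for $n$ norms).** *Let $U(n,d)$ be the least $D$ such that any $n$ real normed spaces of dimension $d$ embed linearly and isometrically in a common normed space of dimension at most $D$. Then (12) and (13) hold with $U$ in place of $D^*$.*

*Proof.* A direct sum gives $U(n,d)\le nd$. For the other upper bound, take $T_k=\Phi_k\Lambda_k$ for the given norms $\|\cdot\|_k$. On the sum of their ranges, define

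$$
\|x\|=\min\Big\{\sum_k\|z_k\|_k:\ \sum_kT_kz_k=x\Big\}.
$$

If $\sum_kT_kz_k=T_\ell z$, then $\|z-z_\ell\|_\ell\le\frac3{10}\sum_{k\ne\ell}\|z_k\|_k$. Thus $\|z\|_\ell\le\sum_k\|z_k\|_k$, and $T_\ell$ is an isometry.

Conversely, let $A_k$ be isometric embeddings of the norms in Lemma IV.1. Every dependency satisfies $\|z_\ell\|_{(\ell)}\le\sum_{k\ne\ell}\|z_k\|_{(k)}$ by the triangle inequality. This rules out (7), so $nd-D<C_0n^2\sqrt d$. The lower bound in (13) follows as before. ∎

## V. Illustrative Examples

Two explicit placements show which features of the data cause the lower bound.

### A. Points That Are Not Extreme

For arbitrary clouds, put

$$
\varphi_k(y)=\big(y,\ \cos(2\pi k/n),\ \sin(2\pi k/n)\big)\in\mathbb R^{d+2}.
$$

As observed in [4], a non-extreme point has optimal value $1$, so all its optimal solutions are convex combinations. The last two coordinates force such a combination to stay in one group. All non-extreme points are thus handled in dimension $d+2$, while the extreme points can require order $d^{3/2}$.

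### B. Clusters of a Common Shape

Suppose that all clouds are sampled from one convex body $Q$. Let $\|\cdot\|_Q$ be the norm whose unit ball is the convex hull of $\{\pm\tilde y:y\in Q\}$. Choose $0<\eta\le1$ with $(1+\eta)\cos(\pi/n)<1$. For sufficiently dense samples,

$$
\|z\|_Q\le\|z\|_{\mathcal Y_k}\le\|z\|_{\mathcal Y_k\setminus\{y\}}\le(1+\eta)\|z\|_Q.
$$

Set $T_kz=(\cos(\pi k/n)\,z,\ \sin(\pi k/n)\,z)$. If $\sum_kT_kz_k=0$, then

$$
z_\ell=-\sum_{k\ne\ell}\cos\big(\pi(k-\ell)/n\big)z_k.
$$

Hence (6) holds, and dimension $2d+2$ suffices for every $n$. The bound in Theorem IV.2 therefore comes from the differences between the shapes of the clusters.

## VI. Conclusion

For worst-case well-sampled clusters, the best arrangement for ASSC uses asymptotically as many dimensions as affine independence when $n=o(\sqrt d)$. For $\sqrt d\le n\le\exp(d^{1/6})$, it uses $\Theta(d^{3/2})$ dimensions. The obstruction lies at the extreme points and persists under dense sampling.

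These results concern exact subspace preservation. They do not show that spectral clustering fails after a few wrong connections, and the constants are too large to say anything about small $d$. The order of $D^*(n,d)$ for $\log n\gg d^{1/6}$ remains open.

## Appendix

### A. Proof of Lemma III.2

Let $K$ be the dual unit ball. Choose coordinates in which $B$ is the ellipsoid of least volume containing $K$. Then $\|z\|\le\|z\|_2$. By John's theorem [14], there are Euclidean unit vectors $v_i\in K$ and weights $\alpha_i>0$ with $\sum_i\alpha_iv_iv_i^\top=I$.

By [15, Theorem 3.1], any decomposition of the identity on $\mathbb R^{d'}$ into positive semidefinite rank-one terms can be reweighted so that at most $4d'$ terms remain and all eigenvalues of the sum lie in $[1,9]$. We obtain weights $\beta_i\ge0$, at most $4d'$ of them nonzero, with

$$
I\preceq\sum_i\beta_iv_iv_i^\top\preceq9I.
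$$

In particular, $\beta_i\le9$. Let $\Lambda z$ list the numbers $\sqrt{\beta_i}\langle v_i,z\rangle$ for $\beta_i\neq0$, padded with zeros. Then $\|\Lambda z\|_2\ge\|z\|_2\ge\|z\|$ and $\|\Lambda z\|_\infty\le3\|z\|$. ∎

### B. Proof of Lemma III.3

Put $r=\lceil40\sqrt m\rceil$, $q=\lceil3200\log n\rceil$ and $p=\lceil5q^2\log n\rceil$.

*Step 1: Choice of the maps.* There are unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^p$ with $|\langle\theta_k,\theta_\ell\rangle|\le1/q$ for $k\neq\ell$. Indeed, for normalized random sign vectors, each pair fails with probability at most $2e^{-p/(2q^2)}\le2n^{-5/2}$.

For each $i\in[m]$, choose independent uniformly random functions $h_i,h_i':[n]\to[r]$. Given $\ell$ and two sequences $K,K'$ of length $q$ in $[n]\setminus\{\ell\}$, let

$$
J(\ell,K,K')=\#\{i:\ h_i(\ell)\in h_i(K)\text{ and }h_i'(\ell)\in h_i'(K')\}.
$$

This is a sum of independent indicators with total mean at most $mq^2/r^2$. Hence $\mathbb Ee^{J}\le\exp(2mq^2/r^2)$, and

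$$
\mathbb P\big(J>2mq^2/r^2+(2q+2)\log n\big)\le n^{-2q-2}.
$$

There are at most $n^{2q+1}$ triples $(\ell,K,K')$. We can therefore fix the functions so that every triple satisfies

$$
J(\ell,K,K')\le2mq^2/r^2+4q\log n\le q^2/400. \tag{14}
$$

With $e_1,\dots,e_r$ the standard basis of $\mathbb R^r$, define

$$
\Phi_kv=\Big(v(i)\,e_{h_i(k)},\ v(i)\,e_{h_i'(k)},\ v(i)\,\theta_k\Big)_{i\in[m]}.
$$

The target dimension is $m(2r+p)\le C(m^{3/2}+m\log^3n)$.

*Step 2: Bounds on each coordinate.* Suppose that $\sum_k\Phi_kv_k=0$. Fix $\ell$, and put $a_k=\|v_k\|_\infty$ for $k\ne\ell$. If all $a_k$ vanish, then $v_\ell=0$. Otherwise, scale so that $\sum_{k\ne\ell}a_k=1$.

Let $\pi_i$ be the sum of $a_k$ over those $k\ne\ell$ with $h_i(k)=h_i(\ell)$. Define $\pi_i'$ in the same way from $h_i'$. The three components of the equation at coordinate $i$ give

$$
|v_\ell(i)|\le\min\{\pi_i,\ \pi_i',\ 1/q\}. \tag{15}
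$$

*Step 3: Averaging.* Draw all entries of $K$ and $K'$ independently from the distribution $(a_k)$, as in Maurey's empirical method. By (15) and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$,

$$
\mathbb P\big(h_i(\ell)\in h_i(K)\big)=1-(1-\pi_i)^q\ge1-e^{-q|v_\ell(i)|}\ge\tfrac q2|v_\ell(i)|.
$$

The same holds for $h_i'$ and $K'$. By independence, $\mathbb EJ\ge\frac{q^2}4\|v_\ell\|_2^2$. Comparing with (14) gives $\|v_\ell\|_2\le\frac1{10}$. ∎

### C. Proof of Lemma IV.1

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We use three known facts.

- **(G1)** [16] The measure of a finite intersection of symmetric slabs is at least the product of their measures.
- **(G2)** [17] If $Z$ is closed and $\gamma(Z)>0$, then $\gamma\{g:\operatorname{dist}(g,Z)>a\}\le e^{-a^2/4}/\gamma(Z)$ for $a\ge0$.
- **(G3)** [18] A standard Gaussian $d\times h$ matrix has operator norm greater than $\sqrt d+\sqrt h+a$ with probability at most $e^{-a^2/2}$, for $a\ge0$.

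Put $L=\log d$, $C_1=132$ and $t=80\sqrt{C_1}$. We choose $C_0$ sufficiently large after these constants. Since $d\ge4C_0^2$, this also makes $d$ large. Let $g_i^{(k)}$ be independent standard Gaussian vectors, and set $u_i^{(k)}=g_i^{(k)}/\|g_i^{(k)}\|_2$.

*Step 1: Regularity of each family.* Let $E_k$ be the event that family $k$ satisfies part a), that $\frac12\sqrt d\le\|g_i^{(k)}\|_2\le2\sqrt d$ for all $i$, and that

$$
\Big\|\sum_{i\in S}u_i^{(k)}u_i^{(k)\top}\Big\|_{\rm op}\le C_1\Big(1+\frac{|S|L}d\Big)\quad\text{for all }S\subset[M]. \tag{16}
$$

The vectors span almost surely. By the usual Gaussian and spherical tail bounds, the conditions on lengths and inner products fail for some $k$ with probability at most $CnM^2e^{-cd}$.

For (16), apply (G3) with $h=|S|$ and $a^2=10hL$. Outside an event of probability at most $n\sum_{h\ge1}d^{4h}d^{-5h}=n/(d-1)$, every matrix $(g_i^{(k)})_{i\in S}$ has squared norm at most $33(d+hL)$. Normalizing the columns multiplies this bound by at most $4/d$. Thus all the events $E_k$ hold together with probability at least $\frac34$.

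*Step 2: A large intersection of slabs.* For $\ell\in[n]$, let $\mathcal V_\ell$ be the set of $nd\times d$ matrices $V$, with $d\times d$ blocks $V_1,\dots,V_n$, such that

$$
V^\top V=V_\ell,\qquad\|V\|_{\rm op}\le1,\qquad\tau:=\|V\|_F^2\ge C_0n\sqrt d.
$$

Fix such a $V$. Condition on the families $k\ne\ell$, and assume that their events $E_k$ hold. Put $\rho_k=\|V_k\|_F^2$ and $t_k=t(1+\rho_kL^2/d)$, and define

$$
Z_V=\{x\in\mathbb R^d:\ \|V_kx\|_{(k)}\le t_k\text{ for all }k\ne\ell\}.
$$

We claim that

$$
\gamma(Z_V)\ge\exp(-\tau/800-2). \tag{17}
$$

Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,M}$ be the numbers $\|V_k^\top u_i^{(k)}\|_2$ in decreasing order. All are at most $1$. Zero values impose no constraint and are omitted. The slab corresponding to $\sigma_{k,h}$ has measure at least $1-\exp(-t_k^2/(2\sigma_{k,h}^2))$. By (G1) and the inequality $1-x\ge e^{-2x}$ on $[0,\frac12]$,

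$$
-\log\gamma(Z_V)\le2\sum_{k\ne\ell}\sum_h\exp\Big(-\frac{t_k^2}{2\sigma_{k,h}^2}\Big). \tag{18}
$$

If $S$ indexes the $h$ largest values, then (16) gives

$$
h\sigma_{k,h}^2\le\operatorname{tr}\Big(V_k^\top\sum_{i\in S}u_i^{(k)}u_i^{(k)\top}V_k\Big)\le C_1\rho_k\Big(1+\frac{hL}d\Big).
$$

We split the inner sum in (18) into two ranges.

- For $h\le d/L$, we have $\sigma_{k,h}^2\le2C_1\rho_k/h$. These terms sum to at most $\sum_{h\ge1}e^{-t^2h/(4C_1\rho_k)}\le4C_1\rho_k/t^2=\rho_k/1600$.
- For $h>d/L$, we have $\sigma_{k,h}^2\le2C_1\rho_kL/d$, while $t_k^2\ge4t^2\rho_kL^2/d$. Each term is at most $e^{-t^2L/C_1}=d^{-6400}$, so these terms sum to at most $1/n$.

Since $\sum_k\rho_k=\tau$, this proves (17).

*Step 3: One choice for all matrices in a net.* Call $g$ *good for $V$* if

$$
\operatorname{dist}(g,Z_V)\le0.1\sqrt\tau\qquad\text{and}\qquad0.9\sqrt\tau\le\|Vg\|_2\le1.1\sqrt\tau.
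$$

For a standard Gaussian $g$, the first condition fails with probability at most $e^{2-\tau/800}\le\frac14$, by (G2) and (17). The variable $\|Vg\|_2^2$ has mean $\tau$ and variance $2\|V^\top V\|_F^2\le2\tau$. By Chebyshev's inequality, the second condition also fails with probability at most $\frac14$. Family $\ell$ is independent of the others, so the conditional probability that it contains no good vector is at most $2^{-M}$.

For each $\ell$, fix a deterministic $1/d$-net of $\mathcal V_\ell$ in operator norm, contained in $\mathcal V_\ell$. A volume comparison shows that $(1+2d)^{nd^2}$ elements suffice. For large $d$,

$$
n(1+2d)^{nd^2}2^{-d^4}<\tfrac14.
$$

We can therefore fix an outcome in which all $E_k$ hold and, for every $\ell$, each matrix in the $\ell$th net has a good vector in family $\ell$.

*Step 4: An arbitrary dependency space.* Let $\mathcal N$ be as in part b), and let $\Pi$ be the orthogonal projector onto it. Choose $\ell$ such that the diagonal block $\Pi_{\ell\ell}$ has trace $\tau\ge\dim\mathcal N/n$. The $\ell$th block column $V$ of $\Pi$ satisfies $V^\top V=\Pi_{\ell\ell}=V_\ell$. Hence $V\in\mathcal V_\ell$ and $\|V\|_F^2=\tau$, and the range of $V$ lies in $\mathcal N$.

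Take $V'$ in the net with $\|V-V'\|_{\rm op}\le1/d$, and put $\tau'=\|V'\|_F^2\le d$. Since $|\sqrt\tau-\sqrt{\tau'}|\le1/\sqrt d$, we have $0.99\tau\le\tau'\le1.01\tau$.

Let $g=g_i^{(\ell)}$ be good for $V'$, and let $x$ be its nearest point in $Z_{V'}$. Then $\|x\|_2\le3\sqrt d$, so the vector $z=Vx\in\mathcal N$ satisfies

$$
\|z-V'x\|_2\le3/\sqrt d. \tag{19}
$$

Using $V'_\ell=V'^\top V'$, we obtain

$$
\langle g,V'_\ell x\rangle=\langle V'g,V'x\rangle\ge\|V'g\|_2\big(\|V'g\|_2-0.1\sqrt{\tau'}\big)\ge0.72\tau'.
$$

We also have $\|V'x\|_2\le1.2\sqrt{\tau'}$. Together with (19) and $\|g\|_2\le2\sqrt d$, these bounds give

$$
\langle u_i^{(\ell)},z_\ell\rangle\ge\frac{0.72\tau'-6}{2\sqrt d}\ge\frac\tau{3\sqrt d},\qquad\|z\|_2\le2\sqrt\tau.
$$

Finally, $x\in Z_{V'}$, (19) and $n\le\tau/(C_0\sqrt d)$ give

$$
\sum_{k\ne\ell}\|z_k\|_{(k)}\le tn+\frac{t\tau'L^2}d+3\sqrt{\frac nd}\le\frac\tau{\sqrt d}\Big(\frac{t+3}{C_0}+\frac{2tL^2}{\sqrt d}\Big)\le\frac\tau{30\sqrt d}.
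$$

Dividing $z$ by $\langle u_i^{(\ell)},z_\ell\rangle$ yields (7), because $36d/\tau\le36nd/\dim\mathcal N$. ∎

### D. Proof of Lemma IV.2

Write $P=P_k$. Let $\nu$ be the Gaussian measure with mean zero and covariance $\sigma^2I$, where $\sigma^{-2}=8\log(4M)$. A union bound over the $M$ slabs gives $\nu(P/2)\ge\frac12$.

Let $z\in\frac12(P\cap\sqrt sB)$, and let $H$ be a closed half-space with $z$ on its boundary. By symmetry, $A=(P/2)\cap(H-z)$ has $\nu(A)\ge\frac14$. Moreover, $z+A\subset P\cap H$.

The density of the translate of $\nu$ by $z$, relative to $\nu$, has second moment $e^{\|z\|_2^2/\sigma^2}$. The Cauchy–Schwarz inequality therefore gives

$$
\nu(P\cap H)\ge\nu(z+A)\ge\nu(A)^2e^{-\|z\|_2^2/\sigma^2}\ge\tfrac1{16}(4M)^{-2s}=:\eta.
$$

By the $\varepsilon$-net theorem [19], [20], for any Borel probability measure on $\mathbb R^d$, some $O((d/\eta)\log(d/\eta))$ points of its support meet every closed half-space of measure at least $\eta$. Apply this to $\nu$ conditioned on $P$. The resulting set $\mathcal W_k\subset P$ has at most $d^{Cs}$ points and meets every half-space $H$ as above. No such $z$ can be strictly separated from $\mathcal W_k$, so each lies in its convex hull. ∎

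## References

[1] R. Vidal, "Subspace clustering," *IEEE Signal Process. Mag.*, 2011.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering," in *CVPR*, 2009.

[3] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[4] C.-G. Li, C. You, and R. Vidal, "On geometric analysis of affine sparse subspace clustering," *IEEE J. Sel. Topics Signal Process.*, 2018. arXiv:1808.05965.

[5] C. You, C.-G. Li, D. P. Robinson, and R. Vidal, "Is an affine constraint needed for affine subspace clustering?" in *ICCV*, 2019. arXiv:2005.03888.

[6] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[7] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal, "A nullspace property for subspace-preserving recovery," in *ICML*, 2021.

[8] S. J. Szarek and N. Tomczak-Jaegermann, "Saturating constructions for normed spaces," *Geom. Funct. Anal.*, 2004. arXiv:math/0407233.

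[9] N. Srivastava, "On contact points of convex bodies," in *Geometric Aspects of Functional Analysis*, Springer, 2012.

[10] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, 2005.

[11] Yu. Malykhin and K. Ryutin, "Kolmogorov widths of balls in mixed norms: The case of rigidity," arXiv:2502.20152, 2025.

[12] E. D. Gluskin, "Diameter of the Minkowski compactum is approximately equal to $n$," *Funct. Anal. Appl.*, 1981.

[13] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, 2017.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012. arXiv:0808.0163.

[16] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

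[17] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, 1991.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.
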